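# Sampling from Markov chains and data-dependent kernels in subpolynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to fast-forward a Markov chain to its absorbing states. Given a chain with $n$ states, $s$ transitions and polynomially bounded expected absorption time, we build a data structure in time $s^{1+o(1)}$. From any starting state it returns an exact, independent sample of the absorbing state in expected time $n^{o(1)}$. We assume no reversibility, expansion or geometry, and the number of absorbing states is arbitrary. The data-dependent kernels of Lever et al. (2011) require one linear solve per landmark. Our result gives sampling access to their interpolation operator and graph kernel for any number of landmarks. For reversible chains we can also sample the position of the continuous-time walk at a prescribed time.

## 1 Introduction

Graph-based methods of semi-supervised learning describe the geometry of a sample through a random walk. Harmonic interpolation predicts at a point by averaging the first known value met by a walk from that point (Zhu et al., 2003), and the usual graph kernels record where the walk spends its time. Lever et al. (2011) used such interpolation to speed up the data-dependent kernel of Sindhwani et al. (2005). They build a graph with $s$ edges on all $n$ points, measure functions at $\hat n$ landmarks, and interpolate elsewhere.

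Their construction solves a linear system for each landmark. It costs at least $\hat ns$, so it is nearly linear only when there are very few landmarks. Simulating the walk avoids the factor $\hat n$. However, one walk can take order $n^3$ moves on an unweighted graph, and walks are slow on just the clustered data for which these methods are intended. One therefore pays either for the number of targets or for the length of the walk.

We prove that neither cost is necessary. **After $s^{1+o(1)}$ preprocessing, the first landmark hit from any point can be sampled exactly in expected time $n^{o(1)}$** (Theorem 4.3). This holds for every Markov chain, directed or not, whose expected hitting times are polynomially bounded. To our knowledge no such bound was known even for unweighted undirected graphs.

The proof compares two starting points by the total variation distance between the laws of their future positions. An entropy argument shows that the walk makes few substantial moves in this distance. In a region that can be described by few groups of nearby points, the outcome of a long stay is given by a matrix of low numerical rank, which can be tabulated. A region that needs many groups is merged into one group, and the argument is repeated.

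We apply the result to graph kernels, including those of normalized and iterated Laplacians, and extend it to heat kernels.

### 1.1 Preliminaries

Let $P$ be a stochastic matrix with $s$ non-zero entries on a set $V$ of $n$ points. Fix a set $\widehat V$ of $\hat n$ landmarks and put $U=V\setminus\widehat V$. The walk $(X_t)$ moves according to $P$ and stops at the first landmark. We assume that, from every start, the expected number of moves is at most a known $T$, where $n\le T\le n^{O(1)}$. The moves occur at the times of a unit-rate Poisson process. This does not change where the walk stops, and its expected duration is at most $T$.

We write $\|A\|_\infty$ for the largest absolute row sum of $A$. For $D\subseteq U$ let $M_D=I-P_{DD}$. Its inverse is non-negative and $\|M_D^{-1}\|_\infty\le T$. In matrix expressions, a function on $U$ stands for the corresponding diagonal matrix.

We count operations on real numbers, including draws of uniform random numbers. "With high probability" means with probability $1-n^{-c}$ for any fixed $c$, and $\tilde O$ hides powers of $\log n$. The letter $\Lambda$ denotes any factor of the form
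$$\Lambda=\exp\!\big(O((\log n)^{3/4}(\log\log n)^{1/4})\big)=n^{o(1)}.$$

## 2 Review of landmark kernels and walk simulation

Sindhwani et al. (2005) add an intrinsic regularizer $h^\top Qh$ to the squared norm of a reproducing kernel Hilbert space. For positive definite $Q$, Lever et al. (2011) replace it by $\hat h^\top G^{-1}\hat h$, where $\hat h$ lists the values at the landmarks and
$$G=Q^{-1}|_{\widehat V\times\widehat V}. \tag{1}$$
They show that this equals the regularizer of the minimum-energy interpolant of $\hat h$. For diagonally dominant $Q$ they compute $G$ in time $\tilde O(\hat ns+\hat n^2n)$. When $Q$ is a graph Laplacian, the interpolant at $v$ is the expectation of $\hat h$ at the first landmark hit from $v$.

Fast solvers give one row or one column of the matrix of hitting probabilities in time $\tilde O(s)$. Samples from $N$ different starts thus cost $\tilde O(s\min(N,\hat n))$, which can be quadratic. Fast access to individual entries is probably too much to ask. A three-layer chain can make two moves on a given graph, and its hitting probability from $u$ to $w$ is at least $n^{-2}$ if $u$ and $w$ have a common neighbor, and zero otherwise. An accurate entry oracle with our time bounds would therefore detect triangles in time $s^{1+o(1)}$.

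For undirected graphs, Durfee et al. (2017) and Li and Schild (2018) approximate the regularizer on the landmarks spectrally. These approximations grow polynomially with the inverse error and do not supply exact samples. Durfee et al. (2019) and van den Brand et al. (2022) simulate walks, and add many landmarks to keep them short. Biswas et al. (2022) answer a stronger kind of query about a walk without preprocessing, in time $\tilde O(\sqrt n)$ on regular expanders.

The closest technique is to jump to the boundary of a region using its exit distribution. It goes back to the walk on spheres (Muller, 1956). Kelner and Mądry (2009), Mądry et al. (2015) and Schild (2018) developed it to accelerate one covering walk on an undirected graph, in order to sample a spanning tree. Its difficulty is that a region has many entrances and many exits. For elliptic equations such interactions have low numerical rank (Bebendorf and Hackbusch, 2003), and Lemma 3.2 provides a substitute that needs no geometry. Our use of entropy is adapted from the study of harmonic functions on graphs (see Benjamini et al., 2015).

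## 3 A general method for fast-forwarding a walk

A *clock* is a function $\kappa:U\to[0,1]$. It ticks at rate $\kappa(v)$ while the walk is at $v$. A *$\kappa$-step* runs the walk until the first tick or the first landmark. Let $\pi_v^\kappa$ be the law of its endpoint when it starts from $v$, and define
$$d_\kappa(u,v)=\|\pi_u^\kappa-\pi_v^\kappa\|_1 .$$
Steps of the clock $\kappa\equiv1$ are easy to simulate, and steps of $\kappa\equiv0$ are the samples we want. We pass from one to the other in a few rounds.

If $\kappa'\le\kappa$, we obtain the ticks of $\kappa'$ from those of $\kappa$. A tick at $z$ is *kept* with probability $\kappa'(z)/\kappa(z)$ and is otherwise *discarded*.

**Lemma 3.1.** *(a) If $\kappa'\le\kappa$ then $d_{\kappa'}\le d_\kappa$.*

*(b) Let $\rho>0$ and $b=2\rho^{-2}\log n$. For each clock $\kappa$ there is a function $\phi:V\to[0,b]$ with the following property. Let $\sigma$ be a stopping time for the walk and any other clocks, no later than the arrival at a landmark. Then*
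$$\mathbb P_v[d_\kappa(v,X_\sigma)>\rho]\le\phi(v)-\mathbb E_v\phi(X_\sigma)+(b+1)\,\mathbb E_v\!\int_0^\sigma\kappa(X_t)\,dt. \tag{2}$$

*Proof.* (a) To make a $\kappa'$-step, make a $\kappa$-step and continue if it ends in a discarded tick. Thus $\pi_v^{\kappa'}$ is the image of $\pi_v^\kappa$ under a stochastic matrix that does not depend on $v$. Such a matrix contracts $\ell_1$ distances.

(b) Let $\phi(v)=2\rho^{-2}\operatorname{Ent}(\pi_v^\kappa)$, where $\operatorname{Ent}$ is Shannon entropy. Run a fresh copy of $\kappa$, independent of the other clocks given the walk, and let $\tau$ be its first tick. Then
$$\alpha:=\mathbb P[\tau\le\sigma]\le\mathbb E\int_0^\sigma\kappa(X_t)\,dt.$$
Let $\nu=\pi^\kappa_{X_\sigma}$ if $\sigma<\tau$, and let $\nu$ be the point mass at $X_\tau$ otherwise. The strong Markov property gives $\mathbb E\nu=\pi_v^\kappa$. By Pinsker's inequality,
$$\operatorname{Ent}(\pi_v^\kappa)-\mathbb E\operatorname{Ent}(\nu)=\mathbb E\,\mathrm{KL}(\nu\,\|\,\pi_v^\kappa)\ge\frac{\rho^2}{2}\Big(\mathbb P[d_\kappa(v,X_\sigma)>\rho]-\alpha\Big).$$
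Also $\mathbb E\operatorname{Ent}(\nu)\ge\mathbb E\operatorname{Ent}(\pi^\kappa_{X_\sigma})-\alpha\log n$. Together these give (2). □

We use two ways of collecting nearby points.

- A *grouping* for $\kappa$ is a partition of the support of $\kappa$ into *groups* of $d_\kappa$-diameter at most $1/4$.
- A *cover* for $\kappa$ consists of $k$ partitions of $U$ into *cells* of $d_\kappa$-diameter at most $1/4$. Each $v\in U$ has a designated *home cell*, which contains every $w\in U$ with $d_\kappa(v,w)\le\rho$.

Lemma 4.2 constructs covers for every clock, with $k=O(\log n)$ and $\rho=\Theta(\log^{-3}n)$. We fix these values, so that $b=O(\log^7n)$.

### 3.1 Long stays have low rank

Fix a clock $\kappa$, a grouping with $N$ groups, and an integer $r$. For $v\in C\subseteq U$, let $a_C(v)$ be the probability that $\kappa$ ticks before the walk from $v$ leaves $C$. Fix estimates $\tilde a_C(v)$ with error at most $0.01$. We say that $C$ *holds* a group if the group contains a point $v\in C$ with $\tilde a_C(v)\ge0.7$. The set $C$ is *heavy* if it holds more than $r$ groups, and *light* otherwise.

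For $D\subseteq U$ and $\kappa'\le\kappa$ define
$$A=(M_D+\kappa)^{-1}(\kappa-\kappa'),\qquad H=(M_D+\kappa')^{-1}Y,\qquad Y=\big[\,\kappa'\ \ \ P_{D,V\setminus D}\,\big]. \tag{3}$$
The entry $A_{vz}$ is the probability that the first tick of $\kappa$ comes before the walk leaves $D$, occurs at $z$, and is discarded. Row $v$ of $H$ is the law of the position at the first kept tick or the first exit from $D$. Let $\Sigma$ be the diagonal indicator matrix of the support of $\kappa$.

**Lemma 3.2.** *(a) A family of disjoint sets has at most $N/r$ heavy members.*

*(b) Suppose that $D$ is contained in a light set. There is a 0–1 matrix $Z$, with at most one non-zero entry per row and at most $r$ non-zero columns, such that $E=(\Sigma-Z)A$ satisfies $\|E\|_\infty\le0.8$. For every $J\ge2$,*
$$\Big\|A^J-\sum_{m=0}^{J-2}AE^mZA^{J-1-m}\Big\|_\infty\le0.8^{J-1}. \tag{4}$$

*Proof.* (a) Suppose disjoint sets $C$ and $C'$ hold the same group, through points $v$ and $v'$. Then $\pi_v^\kappa(C)\ge0.69$ and $\pi_{v'}^\kappa(C)\le0.31$, which contradicts $d_\kappa(v,v')\le1/4$. So each group is held by at most one member of the family.

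(b) Let $C\supseteq D$ be light. Estimate the row sums of $A$ with error at most $0.01$, and mark the points in the support of $\kappa$ whose estimate is at least $0.75$. The sum of row $v$ is at most $a_C(v)$. Hence every group with a marked point is held by $C$, and there are at most $r$ such groups. Choose a marked representative in each. Put $Z_{vu}=1$ when $v$ is marked and $u$ represents its group.

A row of $E$ outside the support of $\kappa$ is zero. Any other unmarked row has $\ell_1$ norm at most $0.76$. For marked $v$ we have $A_{v\cdot}\le\pi_v^\kappa$ entrywise, so $\|A_{v\cdot}-\pi_v^\kappa\|_1\le0.26$. The same holds for its representative $u$. Therefore
$$\|E_{v\cdot}\|_1=\|A_{v\cdot}-A_{u\cdot}\|_1\le0.26+0.25+0.26<0.8 .$$

Finally, $A=A\Sigma$, $E=E\Sigma$ and $\Sigma A=E+ZA$. Induction gives
$$\Sigma A^{J-1}=E^{J-1}+\sum_{m=0}^{J-2}E^mZA^{J-1-m}.$$
Multiplying on the left by $A$ proves (4). □

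The sum in (4) has rank at most $rJ$. Thus a grouping of constant accuracy yields a factorization of inverse-polynomial accuracy with $J=O(\log n)$.

### 3.2 Slowing the clock

We now describe one round. Its input is a clock $\kappa$ with a grouping, and "heavy" and "light" refer to this input throughout the round. Fix an integer $\ell\ge1$ and put $\Gamma=T^{1/\ell}$.

Initially $\kappa_0=\kappa$ and all points of $U$ are *live*. Stage $i=1,\dots,\ell$ does the following.

1. Put $\kappa_i=\kappa_{i-1}/\Gamma$ at live points and $\kappa_i=\kappa_{i-1}$ elsewhere.
2. Construct a cover for $\kappa_i$.
3. *Freeze* each live point whose home cell is heavy, and give it *level* $i-1$.

Points that remain live at the end have level $\ell$. The output clock $\kappa'$ equals $\kappa_\ell$ at frozen points and zero elsewhere.

Let $U_i$ be the set of points of level at most $i$. The *domains* of level $i\ge1$ are the sets $C\cap U_i$, where $C$ is a light cell of stage $i$. A point $v$ of level $i\ge1$ has a light home cell at stage $i$, and we write $D(v)$ for the corresponding domain. For $v$ of level $0$ we put $D(v)=U_0$. The domains form at most $k\ell+1$ families, each consisting of disjoint sets.

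A *jump* from a point $v$ of positive level runs the walk until it leaves $D(v)$ or $\kappa'$ ticks. A jump from a point of level $0$ runs it until it leaves $U_0$ or $\kappa$ ticks. The level of a jump is the level of its starting point. Every $\kappa'$-step splits into consecutive jumps.

**Theorem 3.3.** *If the grouping for $\kappa$ has $N$ groups, then $\kappa'$ has a grouping with at most $k\ell N/r$ groups. From any start, the expected number of jumps in a $\kappa'$-step is at most*
$$B=(\Gamma+2)(b+2)^{\ell+1}.$$

*Proof.* Group the points in the support of $\kappa'$ by the stage at which they froze and their home cell at that stage. Since $\kappa'\le\kappa_i$ for every $i$, Lemma 3.1(a) shows that these groups have $d_{\kappa'}$-diameter at most $1/4$. There are $k\ell$ partitions, each with at most $N/r$ heavy cells. This proves the first claim.

For the second, observe that
$$\kappa_i\le\Gamma\kappa'+1/T\quad\text{on }U_i,\qquad 0\le i\le\ell. \tag{5}$$
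Indeed, $\kappa_i=\kappa'$ at points of level below $i$. At points of level $i<\ell$ we have $\kappa_i=\Gamma\kappa'$. At points of level $\ell$ we have $\kappa_\ell\le\Gamma^{-\ell}=1/T$. A $\kappa'$-step contains at most one tick of $\kappa'$ and has expected duration at most $T$. Integrating over the whole step therefore gives
$$\mathbb E\int\big(\Gamma\kappa'(X_t)+1/T\big)\,dt\le\Gamma+1. \tag{6}$$

Consider only the first $K$ jumps, so that all counts are finite. Let $n_i$ be the expected number of these that have level $i$. An *$i$-run* is a maximal sequence of consecutive jumps of level at most $i$. The expected number $y_i$ of $i$-runs satisfies
$$y_i\le1+\sum_{i'>i}n_{i'} .$$

Let $i\ge1$, and take a jump of level $i$ from $v$ that is not the last of its $i$-run. It ends in $U_i$ without a tick of $\kappa'$, so it has left the stage-$i$ home cell of $v$. It has therefore moved more than $\rho$ in $d_{\kappa_i}$.

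Apply (2), with the clock $\kappa_i$, to every jump of level at most $i$, conditionally on the history before that jump, and sum. The terms in $\phi$ telescope within each $i$-run to at most $b$. During these jumps the walk is in $U_i$, so by (5) and (6) the integrals have total expectation at most $\Gamma+1$. Adding one for the last jump of each run, we obtain
$$n_i\le(b+1)(y_i+\Gamma+1). \tag{7}$$

A jump of level $0$ that is not the last of its $0$-run ends with a tick of $\kappa$ in $U_0$. By (5) and (6), the expected number of such ticks is at most $\Gamma+1$. Hence (7) also holds for $i=0$.

Put $m_i=\Gamma+2+\sum_{i'\ge i}n_{i'}$. Then (7) gives $m_i\le(b+2)m_{i+1}$, and $m_{\ell+1}=\Gamma+2$. Thus $m_0\le B$, and we let $K\to\infty$. □

### 3.3 The sampler

Start from $\kappa^{(0)}\equiv1$ with singleton groups. Perform $q$ rounds with $r=\lceil2k\ell\,n^{1/q}\rceil$, obtaining clocks $\kappa^{(1)},\dots,\kappa^{(q)}$. By Theorem 3.3 the last clock has fewer than one group, so $\kappa^{(q)}\equiv0$.

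A recursive call must notice when the walk leaves the domain of any of its callers. We therefore form a tree of *regions*. The root is $U$ and has height $q$. The children of a region $\Omega$ of height $j\ge1$ are its non-empty intersections with the domains of round $j$.

For a region $\Omega$ of height $j$ and $v\in\Omega$, the procedure $\mathrm{Step}_j(v,\Omega)$ is to return the position at the first tick of $\kappa^{(j)}$ or the first exit from $\Omega$. For $j=0$ it simulates the walk directly. For $j\ge1$, put $\kappa=\kappa^{(j-1)}$ and $\kappa'=\kappa^{(j)}$, use the levels and domains of round $j$, and repeat the following.

1. Put $D=\Omega\cap D(v)$ and $z=v$.
2. Do the following $J$ times, or once if $v$ has level $0$. Replace $z$ by $\mathrm{Step}_{j-1}(z,D)$. If $z\notin D$, go to line 4. Otherwise, with probability $\kappa'(z)/\kappa(z)$, return $z$.
3. If $v$ has positive level, forget $z$ and redraw it with probability proportional to $(A^JH)_{vz}$, with $A$ and $H$ as in (3). If the redrawn point lies in $D$, return it.
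4. If $z\notin\Omega$, return $z$. Otherwise put $v=z$.

Line 3 uses the row of the starting point $v$, not that of the point just reached. The matrix $H$ may have high rank, and forgetting the position is what allows us to use $A^JH$ instead.

**Lemma 3.4.** *$\mathrm{Step}_j(v,\Omega)$ has the required law, and for $j\ge1$ its loop runs at most $B$ times in expectation. In particular, $\mathrm{Step}_q(v,U)$ samples the first landmark hit from $v$.*

*Proof.* We use induction on $j$, and claim that one pass through the loop simulates one jump, cut short on leaving $\Omega$. This is immediate at level $0$. At a positive level, line 2 produces with their true probabilities the outcomes in which the jump ends within $J$ steps of $\kappa$. By the Markov property, the remaining outcomes have probabilities $(A^JH)_{vz}$. Since $H$ is stochastic, their sum is the probability of reaching line 3. So line 3 supplies exactly these outcomes.

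Stopping on leaving $\Omega$ can only reduce the number of jumps, and Theorem 3.3 applies. □

## 4 Complexity analysis

It remains to compute the covers and to implement line 3. Both tasks reduce to linear systems, for which we use the following known result.

**Lemma 4.1** (Cohen et al., 2018; Ahmadinejad et al., 2019)**.** *Let $M$ be a matrix of order at most $n$ with $m$ non-zero entries, non-positive off-diagonal entries and a non-negative inverse. Suppose that $\|M\|_\infty$, $\|M^{-1}\|_\infty$ and $1/\zeta$ are at most $n^{O(1)}$. Given $y$, one can compute $x$ with $\|x-M^{-1}y\|_\infty\le\zeta\|y\|_\infty$ in time $\tilde O(m)$, with high probability.*

The failure probability is polynomially small in $n$ even when $M$ is small, because we can check the residual and repeat. The lemma applies to every $M_D+\kappa$ and to its transpose. The next lemma is proved in the appendix.

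**Lemma 4.2.** *For any clock, a cover with $k=O(\log n)$ and $\rho=\Theta(\log^{-3}n)$ can be computed in time $\tilde O(s)$, with high probability.*

Our main result follows.

**Theorem 4.3.** *Let $P$ be any Markov chain with $n$ states and $s$ transitions. Let $\widehat V$ be any set that is reached from every state in expected time at most $T\le n^{O(1)}$. In time $s\Lambda$ one can build a data structure which, with high probability, has the following property. Given any state $v$, it returns in expected time $\Lambda$ a sample with exactly the law of the first point of $\widehat V$ hit from $v$, independently of all earlier samples.*

*Proof.* Choose
$$\ell=\Big\lceil\Big(\frac{\log n}{\log\log n}\Big)^{1/2}\Big\rceil,\qquad q=\Big\lceil\Big(\frac{\log n}{\log\log n}\Big)^{1/4}\Big\rceil,\qquad\delta=n^{-4},$$
and choose $J=O(\log n)$ with $0.8^{J-1}\le\delta/2$. Then $\log B=O(\sqrt{\log n\log\log n})$. Each of $r$, $(2BJ)^q$ and $(k\ell+1)^q$ is therefore at most $\Lambda$.

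*Clocks and regions.* Let $s_D$ be the number of non-zero entries of $P$ in the rows of $D$. There are $q\ell$ covers to construct. Testing whether a cell $C$ is heavy takes time $\tilde O(s_C)$, because $a_C=(M_C+\kappa)^{-1}\kappa\mathbf 1$. So all clocks and domains are found in time $\tilde O(s)$.

A point lies in at most $(k\ell+1)^i$ regions at depth $i$ of the tree. Hence the sum of $s_D$ over all regions is at most $s\Lambda$. The tree is built within this bound by sorting the points of each region once for each family of domains.

*Tables.* Let $D$ be a region obtained by intersecting its parent with a domain of positive level. It lies in a light cell, so Lemma 3.2(b) applies, and one solve finds $Z$. For each representative $u$ and each $0\le m\le J-2$, compute
$$AE^mZe_u\qquad\text{and}\qquad e_u^\top A^{J-1-m}H .$$
This takes $\tilde O(r)$ solves of cost $\tilde O(s_D)$. Each vector has $O(s_D)$ entries that can be non-zero. We store the column vectors and the prefix sums of the row vectors. All tables together cost $s\Lambda$.

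The matrices $A$, $E$, $Z$ and $H$ have norm at most one, so the errors of the solves accumulate at most polynomially. By (4), for a suitable inverse-polynomial solver accuracy, the table gives any prefix sum
$$F(z)=\sum_{z'\le z}(A^JH)_{vz'}$$
with error at most $\delta$ in time $O(rJ)$.

*Exact draws.* Let $F_*$ be the sum of row $v$ of $A^JH$. In line 3, draw $\xi$ uniformly from $[0,1]$ and find by binary search the least $z$ with $F(z)-\xi F_*\ge0$. Each difference is computed with error at most $2\delta$. If a computed difference has absolute value at most $2\delta$, compute the row exactly by Gaussian elimination in time $O(n^3)$, and finish with the same $\xi$. In either case the answer is exact.

Elimination is used only if $|F(z)-\xi F_*|\le4\delta$ for some $z$. This has probability at most $8n\delta/F_*$. A jump from $v$ reaches line 3 with probability $F_*$, so elimination adds $O(n^4\delta)=O(1)$ to the expected cost of a jump.

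*Query time.* Let $c_j$ be the largest expected cost of a call to $\mathrm{Step}_j$. Under $\kappa^{(0)}$, each event is a tick with probability $1/2$, so $c_0=\tilde O(1)$. Given everything before it, a jump has expected cost at most $Jc_{j-1}+\tilde O(r)$. Lemma 3.4 gives
$$c_j\le B\big(Jc_{j-1}+\tilde O(r)\big),$$
and hence $c_q\le(2BJ)^q\,\tilde O(r)\le\Lambda$. Queries use fresh randomness and do not change the data structure, so they are independent. □

### 4.1 Laplacians, higher order regularizers and heat kernels

The walk on a connected undirected graph with weights in $[1,W]$ has hitting times at most $n^3W$. For polynomially bounded weights, Theorem 4.3 therefore samples from any row of the interpolation operator of Section 2. Landmark values in $[-1,1]$ may be supplied after preprocessing. Their interpolant at any point can then be estimated to within $\epsilon$ in expected time $\Lambda/\epsilon^2$. Likewise, all $n$ points can be given independent labels from their harmonic class distributions in expected time $s\Lambda$, however many classes there are.

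Personalized PageRank on a directed graph is another instance: give each point an absorbing copy, entered with the stopping probability. The bounds hold for any inverse-polynomial stopping probability.

Since reversibility is not needed, we can also treat the kernel (1) for iterated regularizers. The next result covers Laplacians and normalized Laplacians with a ridge term, and is proved in the appendix.

**Theorem 4.4.** *Let $Q=R^p$ for a fixed integer $p\ge1$. Suppose that $R$ is symmetric positive definite, with non-positive off-diagonal entries, $s$ non-zero entries and condition number $n^{O(1)}$. Then $G$ in (1) is entrywise non-negative. Write $g_u=\sum_wG_{uw}$. With high probability:*

*(a) After preprocessing in time $s\Lambda$, for any landmark $u$ one can sample $w$ with probability $G_{uw}/g_u$ in expected time $\Lambda$.*

*(b) For $0<\epsilon<1$, one can compute in expected time $(s+\hat n^2/\epsilon^2)\Lambda$ a matrix $\widetilde G$ such that, for all landmarks $u,w$,*
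$$|\widetilde G_{uw}-G_{uw}|\le\epsilon\max\big(G_{uw},\,g_u/\hat n\big).$$

Part (b) removes the product $\hat ns$ from the bound of Lever et al. (2011), at the price of polynomial dependence on $1/\epsilon$. Random projections give errors of order $\epsilon\sqrt{G_{uu}G_{ww}}$. Those can be much larger, because the diagonal of a Laplacian kernel often dominates its other entries (von Luxburg et al., 2010).

The regularizer $\exp(tL)$ corresponds to stopping the walk at a fixed time. One row of its kernel can be computed in nearly-linear time (Orecchia et al., 2012). In the appendix we obtain sampling access to all rows, at all polynomially bounded times.

**Theorem 4.5.** *Let $P$ be reversible with respect to a measure $\mu$ with $\max\mu/\min\mu\le n^{O(1)}$, and fix $c\ge1$. After preprocessing in time $s\Lambda$, the following holds with high probability. Given any $v$ and any $0\le t\le n^c$, one can sample from row $v$ of $\exp(-t(I-P))$, up to total variation error $n^{-c}$, in expected time $\Lambda$.*

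Taking $P=I-L/\max_vL_{vv}$ gives the heat kernel of a graph Laplacian $L$.

## 5 Conclusions

After almost-linear preprocessing, the destination of a polynomially long random walk can be sampled exactly in subpolynomial time, for any chain and any number of destinations. For data-dependent kernels, this gives sampling access to the interpolation operator and the graph kernel without a linear solve for each landmark.

The result is asymptotic. The factor $\Lambda$ is too large for the algorithm to be practical as written, and we report no experiments. We leave open whether $\Lambda$ can be made polylogarithmic, and whether Theorem 4.5 holds without reversibility.

## References

A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In *SODA*, 2019.

M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik*, 95, 2003.

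I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

A. S. Biswas, E. Pyne, and R. Rubinfeld. Local access to random walks. In *ITCS*, 2022.

M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In *SoCG*, 2004.

D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. In *STOC*, 2017.

D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In *STOC*, 2019.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

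S. Har-Peled, P. Indyk, and A. Sidiropoulos. Euclidean spanners in high dimensions. In *SODA*, 2013.

J. Kelner and A. Mądry. Faster generation of random spanning trees. In *FOCS*, 2009.

G. Lever, T. Diethe, and J. Shawe-Taylor. Data-dependent kernels in nearly-linear time. arXiv:1110.4416, 2011.

H. Li and A. Schild. Spectral subspace sparsification. In *FOCS*, 2018.

M. López-Fernández and C. Palencia. On the numerical inversion of the Laplace transform of certain holomorphic mappings. *Applied Numerical Mathematics*, 51, 2004.

A. Mądry, D. Straszak, and J. Tarnawski. Fast generation of random spanning trees and the effective resistance metric. In *SODA*, 2015.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics*, 27, 1956.

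L. Orecchia, S. Sachdeva, and N. K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. In *STOC*, 2012.

A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. In *STOC*, 2018.

V. Sindhwani, P. Niyogi, and M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. In *ICML*, 2005.

J. van den Brand, Y. Gao, A. Jambulapati, Y. T. Lee, Y. P. Liu, R. Peng, and A. Sidford. Faster maxflow via improved dynamic spectral vertex sparsifiers. In *STOC*, 2022.

U. von Luxburg, A. Radl, and M. Hein. Getting lost in space: large sample analysis of the resistance distance. In *NIPS*, 2010.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.

## A Proofs

### A.1 Proof of Lemma 4.2

We hash the distributions $\pi_v^\kappa$ as in Datar et al. (2004), turn collisions into edges as in Har-Peled et al. (2013), and partition the resulting graph as in Miller et al. (2013). Let $h=\lceil C\log n\rceil$ for a large constant $C$, and put $\beta=1/(8h)$ and $\rho=\beta/(8h^2)$.

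*Hashing.* Let $g\in\mathbb R^V$ have independent standard Cauchy entries and let $\theta$ be uniform on $[0,1]$. Hash $v\in U$ to
$$\lfloor\langle\pi_v^\kappa,g\rangle/\beta+\theta\rfloor .$$
The inner products are the entries of $(M_U+\kappa)^{-1}(\kappa g_U+P_{U\widehat V}g_{\widehat V})$. With high probability $g$ is polynomially bounded, and every argument of the floor is an inverse-polynomial distance from the integers. One call to Lemma 4.1 then gives all the hashes correctly.

For points at distance $x$, the difference of their inner products is distributed as $x\xi$, with $\xi$ standard Cauchy. Their hashes differ with probability $\mathbb E\min(1,x|\xi|/\beta)$. If $x\ge\beta$, this is at least $1/2$. If $x\le\rho$, it is at most
$$\sqrt{\rho/\beta}\;\mathbb E|\xi|^{1/2}=\sqrt{2\rho/\beta}=1/(2h).$$

Form buckets by concatenating $h$ independent hashes, and join each point to one fixed member of its bucket. Repeat this $h$ times, obtaining a graph on $U$ with $\tilde O(n)$ edges. With high probability, every edge has $d_\kappa$-length at most $\beta$, and any two points at $d_\kappa$-distance at most $\rho$ are at most two edges apart.

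*Partitioning.* Give each point $u$ an independent exponential variable $\omega_u$ of mean one. Assign $v$ to the center $u$ maximizing $\omega_u-\operatorname{dist}(u,v)$, where distance is measured in the graph just built. One shortest-path computation finds this partition.

With high probability all $\omega_u$ are at most $h$. Each point is then within $h$ edges of its center, so cells have $d_\kappa$-diameter at most $2h\beta=1/4$.

By memorylessness, the largest value at $v$ exceeds all the others by more than $4$ with probability at least $e^{-4}$. In that event, all points within two edges of $v$ have the same center. Among $k=O(\log n)$ independent partitions, this happens for every $v$ in at least one, with high probability. We identify home cells by two rounds of comparing cell labels along edges. □

### A.2 Proof of Theorem 4.4

The hypotheses make $R$ a non-singular M-matrix, so $R^{-1}$ and $G$ are non-negative. Rescale so that $\|R\|_2\le1$ and $\|R^{-1}\|_2\le n^{O(1)}$. Let $h_0$ be the indicator vector of the landmarks and let $\zeta$ be a small inverse polynomial. By Lemma 4.1 we can find $h_1,\dots,h_p$ with
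$$h_{i-1}+\tfrac14\zeta\mathbf 1\le Rh_i\le h_{i-1}+\zeta\mathbf 1 .$$
Their entries lie between $\zeta/4$ and $n^{O(1)}$. For a landmark $u$ we have $g_u\ge(R^{-p})_{uu}\ge1$. For small enough $\zeta$ it follows that $g_u\le h_p(u)\le2g_u$.

Define a chain on the pairs $(u,i)$, $0\le i\le p$, and one further state $\dagger$. The states $(u,0)$ and $\dagger$ are absorbing. For $i\ge1$, the chain moves from $(u,i)$

- to $(v,i)$, for $v\ne u$, with probability $-R_{uv}h_i(v)/(R_{uu}h_i(u))$;
- to $(u,i-1)$ with probability $h_{i-1}(u)/(R_{uu}h_i(u))$;
- to $\dagger$ with the remaining probability, which is non-negative because $Rh_i\ge h_{i-1}$.

Starting from $(u,i)$, the expected number of moves made from layer $i$ is
$$\sum_v(R^{-1})_{uv}R_{vv}\,h_i(v)/h_i(u)\le n^{O(1)}.$$
So Theorem 4.3 applies.

Fix a landmark $w$, and let $f_i(u)$ be $h_i(u)$ times the probability of ending at $(w,0)$ from $(u,i)$. Conditioning on the first move gives $Rf_i=f_{i-1}$, and $f_0=e_w$. A run from $(u,p)$ therefore ends at $(w,0)$ with probability $G_{uw}/h_p(u)$. It ends at $\dagger$ with probability at most $1/2$, and rejecting that outcome proves (a).

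For (b), make $K=O(\hat n\epsilon^{-2}\log n)$ runs from $(u,p)$ for each landmark $u$. Let $\widetilde G_{uw}$ be $h_p(u)$ times the fraction that end at $(w,0)$. Since $g_u/(\hat nh_p(u))\ge1/(2\hat n)$, the Chernoff bound shows that each entry violates the stated inequality with probability at most $2\exp(-\epsilon^2K/(6\hat n))$. A union bound completes the proof. □

### A.3 Proof of Theorem 4.5

Add a single landmark, to which each move leads with probability $1/T$, where $T=n^{2c+1}$. This changes the law at any time $t\le n^c$ by at most $n^{-c-1}$. Build the clocks and regions as before.

Give each call to $\mathrm{Step}$ a deadline, and let it report the elapsed time as well as the position. The deadline only stops the walk earlier, so the bound on the number of jumps remains valid. It suffices to provide new tables for line 3. Below, $\delta$ is a small inverse polynomial and $J=O(\log n)$ is chosen to suit it.

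*The law to be sampled.* Fix a region $D$ and its clocks $\kappa,\kappa'$. Let $\Phi_t(v,z)$ be the probability that, by time $t$, the walk from $v$ has not left $D$, has had at least $J$ ticks and discarded all of them, and is at $z$. With $Y$ as in (3), put
$$\Psi_t=\int_0^t\Phi_{t'}Y\,dt' .$$
Suppose that time $t$ remains. The outcomes assigned to line 3 are of two kinds. The jump may reach the deadline at $z$, with probability $\Phi_t(v,z)$. Or it may end at $z$ at a time $t'\le t$, with measure $d\Psi_{t'}(v,z)$.

Write $A_\lambda=(M_D+\kappa+\lambda)^{-1}(\kappa-\kappa')$. By the Markov property, the Laplace transforms of $\Phi$ and $\Psi$ are
$$A_\lambda^J(M_D+\kappa'+\lambda)^{-1}\qquad\text{and}\qquad\lambda^{-1}A_\lambda^J(M_D+\kappa'+\lambda)^{-1}Y. \tag{8}$$

*Low rank in a sector.* Work in $\ell_2(\mu)$, where operator norms are within polynomial factors of those used earlier. There $S=M_D+\kappa$ is self-adjoint and positive definite, with polynomial condition number. Put
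$$\mathcal A=S^{-1/2}(\kappa-\kappa')S^{-1/2},\qquad W_\lambda=S(S+\lambda)^{-1}.$$
Then $0\preceq\mathcal A\preceq I$ and $A_\lambda=S^{-1/2}W_\lambda\mathcal A\,S^{1/2}$. By (4), $\mathcal A^{J_0}$ is within $n^{O(1)}0.8^{J_0}$ of a matrix of rank at most $rJ_0$. For a suitable $J_0=O(\log n)$, it follows that at most $rJ_0$ eigenvalues of $\mathcal A$ exceed $0.81$.

Let $\vartheta=\arccos0.9$. In the sector $|\arg\lambda|\le\pi/2+\vartheta$ we have $|x+\lambda|\ge0.9\max(x,|\lambda|)$ for all $x\ge0$. Hence $\|W_\lambda\|\le1/0.9$, and $W_\lambda\mathcal A$ is the sum of a matrix of rank at most $rJ_0$ and a matrix of norm at most $0.9$. Expanding as in Lemma 3.2 shows that $A_\lambda^J$ is within $n^{O(1)}0.9^J$ of a matrix of rank at most $rJ_0J$. The exponent of $n$ here does not depend on $J$. Also, once $J=O(\log n)$ is fixed, both transforms in (8) are analytic in the sector and have norm at most $n^{O(1)}/|\lambda|$.

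*Inverting the transforms.* We use a standard contour argument (compare López-Fernández and Palencia, 2004). For $t\in[t_0,2t_0]$, take the inversion contour to consist of the rays $\arg\lambda=\pm(\pi+\vartheta)/2$, joined through the right half-plane by an arc of radius $1/t_0$. The factor $e^{\lambda t}$ decays exponentially along the rays, so we may truncate them at $|\lambda|=O(\log n)/t_0$.

The integrand is analytic and bounded by $n^{O(1)}t_0$ within distance $\Omega(1/t_0)$ of the contour. Gauss quadrature with $O(\log n)$ nodes on each of $O(\log n)$ pieces therefore has error at most $\delta/2$, and its coefficients are $O(1/t_0)$. We need $O(\log n)$ values of $t_0$ to cover $[\delta,n^c]$. For $t<\delta$, both $\Phi_t$ and $\Psi_t$ have row sums at most $\delta$, and we replace them by zero.

*Computing the tables.* To solve a system in $S+\lambda$, precondition by $S+|\lambda|$, to which Lemma 4.1 applies. The preconditioned operator is normal, with spectrum on the chord from $1$ to $\lambda/|\lambda|$. This chord is bounded away from zero, so Richardson iteration, after a complex rescaling, converges at a constant rate. The same applies with $\kappa'$ in place of $\kappa$. We can thus multiply by the matrices (8), and by their adjoints, to inverse-polynomial accuracy in time $\tilde O(s_D)$.

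Suppose a real matrix with at most $n+1$ rows and columns is within $\eta$ of rank $m$. The randomized range finder (Halko et al., 2011) uses $O(m+\log n)$ products with the matrix and its transpose, and returns a factorization of rank $O(m+\log n)$ and error $n^{O(1)}\eta$, with high probability. Inexact products add only polynomially amplified errors: those in the first pass amount to a perturbation of the matrix, and those in the second enter additively.

Apply this to the real and imaginary parts of (8) at every node, with $J$ large enough, and store prefix sums. The cost is $\tilde O(r^2s_D)$. We can then evaluate any prefix sum of a row of $\Phi_t$ or $\Psi_t$, with error at most $\delta$, in time $\tilde O(r)$.

*Sampling.* Divide the remaining time into equal intervals of length at most $\zeta$. Order the outcomes by interval and then by position, with the deadline outcomes last. There are $O(n^{c+1}/\zeta)$ outcomes, and each cumulative probability is available with error $O(\delta)$. Select an outcome by binary search and, unless it is a deadline outcome, select a time uniformly in its interval.

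As in Theorem 4.3, the probability per jump that the search differs from the exact search is $O(\delta n^{c+1}/\zeta)$. All transition and tick rates are bounded, so the rows of $\Phi_tY$ are $O(1)$-Lipschitz in $t$ in the $\ell_1$ norm. The uniform choice of time therefore adds total variation error $O(\zeta n^c)$. Choose $\zeta$ and then $\delta$ so that the total error per jump is at most $n^{-c-3}$.

The exact procedure makes at most $\Lambda$ jumps in expectation, counting all levels of the recursion. The two procedures can thus be coupled to agree except with probability $n^{-c-2}$. Abort any query after $n^{c+2}$ operations. By Markov's inequality this adds error at most $n^{-c-1}$, and it ensures that failures of the coupling add $O(1)$ to the expected time. For large $n$, the total error is at most $n^{-c}$ and the expected query time is $\Lambda$. □
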